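# The Worst-Case Price of Sequential Probing in Sticky Latent-State Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed Gaussian bandits driven by a hidden finite Markov chain that moves with probability at most $q\le 1/2$ per round. Jin et al. probe such a state either with two concurrent units, each with twice the noise variance, or with one unit in consecutive rounds. Their error bounds for the two probes differ by at most $q$. We determine how different the optimal long-run dynamic regrets can be. For every $\kappa\ge1$, among instances on which two units can achieve regret $q^\kappa$ per round, the worst optimal single-unit regret is $\Theta(\sqrt{q/\kappa})$, with constants depending only on the noise level. Thus two units can have regret below any fixed power of $q$ while one unit suffers order $\sqrt q$, the largest order possible. Both kinds of policy may know the model. The number of states is unrestricted, and our hard instances are large, with up to $\exp(O(\kappa q^{-4}\log(1/q)))$ states.

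## 1 Introduction

In a latent-state bandit, an unobserved Markov chain determines the mean rewards and evolves independently of the learner. Jin et al. [1] track this chain with *fingerprints*, which record the rewards of both arms. Randomized probing collects a fingerprint by assigning two concurrent units to different arms. Sequential probing uses one unit in two consecutive rounds. In their experiments, each of the two units has twice the noise variance of the single unit, and regret is averaged over units.

For example, a platform comparing two designs can split one hour's traffic between them, or give each design a full hour in turn. If demand rarely changes from hour to hour, the two tests look nearly interchangeable. Jin et al. make this precise for one fingerprint. When the state changes with probability at most $q$, their bound on the decoding error grows by at most $q$ under sequential probing. For an idealized periodic policy on two states, they also bound the regret per round by $O(\sqrt q)$ plus a fingerprint error.

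We ask how far these guarantees can be improved. If concurrent probing does much better than $\sqrt q$ on a sticky chain, must some single-unit policy also do much better? In the worst case almost none of the improvement transfers, and we determine the order of the part that does.

### 1.1 Key Challenges

A large separation faces three obstacles.

1. **Small statistical advantage.** While the state is constant, alternating between the arms is essentially as informative as splitting the traffic. The advantage we use arises only next to a state change.
2. **Costly probes.** Splitting incurs regret whenever the arms differ. Information from rare probes must therefore stay useful through many changes of the optimal arm.
3. **Random timing and adaptive play.** A sticky chain cannot keep an exact clock. It must also conceal information from a learner who knows the model and may change arms after every reward.

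### 1.2 Our Contributions

Let $g_m$ be the optimal long-run dynamic regret with $m$ units. For Gaussian noise of level $\sigma>0$, all $q\in(0,1/2]$ and all $\kappa\ge1$, we prove

$$c_\sigma\sqrt{q/\kappa}\ \le\ \sup\{g_1:\ g_2\le q^\kappa\}\ \le\ C_\sigma\sqrt{q/\kappa}.$$

The supremum ranges over all finite two-armed instances with means in $[0,1]$ and self-transition probabilities at least $1-q$.

1. **Separation (Theorem 2).** This is the main result. We construct a chain on which a short period of split traffic reveals a key. The key identifies the optimal arms, and playing those arms reveals the next key. A single-unit learner misses the first key and, as a result, misses the later ones too.
2. **Matching guarantee (Theorem 1).** Small regret with any number of units forces quick reversals of the optimal arm to be rare or of small size. A simple single-unit policy exploits this without knowing the model.

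The fingerprint bound of [1] remains valid. Our result shows that it has no analogue of the form $g_1\le C(g_2+q)$ with $C$ depending only on $\sigma$.

### 1.3 Related Work

**Latent-state and switching bandits.** Hidden Markov reward models are studied by Hong et al. [2] and Zhou et al. [3]. Switching-bandit guarantees [4, 5, 6] and the entropy-rate analysis of Min and Russo [7] give regret $\tilde O(\sqrt q)$ per round. Square-root lower bounds for changing rewards go back at least to Garivier and Moulines [8]. These results do not compare the two kinds of probing on the same instance. Our single-unit policy uses randomly scheduled rechecks, as in [5, 6].

**Extra observations.** The closest separation we know concerns strongly adaptive regret against an adversary. Such a guarantee is impossible with bandit feedback [9] and possible with one additional free query per round [10]. Here the environment is a known stationary chain, both units incur regret, and splitting does not increase the total precision of the observations.

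**Secret keys and covert communication.** Turning a channel advantage into secrecy is due to Wyner [11]. We use the public-discussion form of this idea [12, 13], with Slepian–Wolf decoding [14] and leftover hashing [15, 16]. Using a short key to say where to look for a longer one appears in Maurer's bounded-storage cipher [17]. That a sparse signal can carry much information while being hard to detect is the square-root law of covert communication [18]. Our contribution is to realize these mechanisms in the rewards of a sticky chain, so that the informed learner renews its key without regret.

## 2 Setup and Notations

**Latent-state bandit model.** An instance $M$ has a finite state set $\mathcal S$, an irreducible transition matrix $\mathbf P$, and means $\mu_{s,a}\in[0,1]$ for $a\in\{0,1\}$. The hidden chain $(s_t)$ starts from its stationary law. We call $M$ *$q$-sticky* if $P_{ss}\ge1-q$ for every $s$. Throughout, $0<q\le1/2$ and $\sigma>0$.

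An *$m$-unit policy* assigns an arm $a_t^i$ to each unit $i\le m$ in round $t$. Unit $i$ then observes $\mu_{s_t,a_t^i}$ plus independent $\mathcal N(0,m\sigma^2)$ noise. Policies may know $M$, randomize, and use their entire history.

**Dynamic regret.** Define

$$R_T=\sum_{t=1}^T\frac1m\sum_{i=1}^m\Big(\max_a\mu_{s_t,a}-\mu_{s_t,a_t^i}\Big),\qquad g_m(M)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac{\mathbb E R_T}{T}.$$

Placing all units on one arm and averaging their rewards reproduces a single unit. Hence $g_m\le g_1$.

**Notations.** Logarithms are natural, and $H(p)$ is the binary entropy. The positive constants $c,C$ are absolute, while $c_\sigma,C_\sigma$ depend only on $\sigma$. They may change between occurrences. We write $d(s)=\mu_{s,1}-\mu_{s,0}$ and $d^\pm=\max(\pm d,0)$.

## 3 A Guarantee for Sequential Probing

The following policy keeps an incumbent arm and occasionally challenges it with a sequential test.

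> **Algorithm 1: Single-unit tracking with integer parameter $h\ge2$.**
> Begin with incumbent $0$ and no challenge running. In each round:
> 1. If no challenge is running, start one with probability $1/h$, with score $0$.
> 2. If there is still no challenge, play the incumbent. Otherwise play a uniformly random arm, observe $r_t$, and set $y=\mathbf 1\{r_t>1/2\}$. Subtract $2y-1$ from the score if this arm is the incumbent, and add it otherwise.
> 3. End the challenge if the score is $-1$ or $h$. In the second case, change the incumbent.

### 3.1 Intuition

Suppose the optimal arm reverses within $K$ moves of the chain. With probability $q^{O(K)}$, these moves happen so quickly that no learner reacts in time. Regret $q^\kappa$ therefore leaves little room for reversals within a small multiple of $\kappa$ moves. The effective switching rate is then $O(q/\kappa)$, and Algorithm 1 pays its square root.

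**Theorem 1 (Transfer to one unit).** *Every $q$-sticky instance satisfies $g_1\le C_\sigma\sqrt q$. If also $g_m\le q^\kappa$ for some $m\ge1$ and $\kappa\ge1$, then*

$$g_1\le C_\sigma\sqrt{q/\kappa}.$$

*Algorithm 1 attains these bounds with $h$ depending only on $q,\kappa,\sigma$.*

The proof is in Appendix A.

## 4 Separating the Two Probing Paradigms

### 4.1 Intuition

The chain repeats a cycle with one *seed frame* and many *relay frames*. Each frame emits a sparse random pattern $X$ of small reward pulses. It then announces check bits, just enough for a well-placed observer to recover $X$. A hash of $X$ becomes the next key.

In the seed frame, the pulses lie in the difference between the arms, and a shock common to both arms changes sign at each move. Split traffic cancels the shock. A single unit cannot locate the sign changes exactly, so it loses a fraction of order $q$ of the information. This is enough to hide the first key.

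In a relay frame, the current key specifies which arm carries the pulses. That arm is both optimal and informative. The pulses are too sparse to reveal it in time, so a learner without the key misses a constant fraction of them. The same missed pulses cause its regret and hide the next key.

### 4.2 Construction

Fix $\kappa\ge1$ and put

$$n=\lceil C_0\kappa\log(1/q)\rceil,\qquad w=\lceil800\sigma^2\rceil n,\qquad F=\lceil e^{c_*n/2}\rceil,$$

$$\gamma=1/100,\qquad \rho=1/50,\qquad \ell=6400^2.$$

The small absolute constant $c_*$ and the large constant $C_0=C_0(\sigma)$ are fixed in Appendix B.6. The constant $\eta=\eta(\sigma)\in(0,1]$ is defined by (5) in Appendix B.4. Each type of frame has its own parameters.

| Symbol | Description | Seed frame | Relay frame |
|---|---|---|---|
| $\theta$ | Information margin | $\eta q/100$ | $1/32$ |
| $p$ | Pulse probability | $\theta/4$ | $1/6400$ |
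| $N$ | Number of data slots | $\lceil n(\theta p\gamma/2)^{-2}\rceil$ | $n\ell$ |
| $J$ | Ticks per data slot | $\lceil w/\theta^2\rceil$ | $\lceil200w/\log(1/q)\rceil$ |

For either type, set

$$L=J/q,\qquad D=\lceil(1-\theta/2)L\rceil,\qquad \Delta=\sigma\sqrt{\gamma/D},$$

$$\mathcal I=Np\gamma/2,\qquad k=\left\lceil\frac{NH(p)-(1-4\theta)\mathcal I}{\log2}\right\rceil.$$

Substitution, together with $q\log(1/q)\le1/e$, gives in both cases

$$4p\le\theta\le\tfrac1{32},\quad \theta\mathcal I\ge n,\quad (\theta\mathcal I)^2\ge Nn/\ell,\quad \theta L\ge16w,\quad \Delta\le\rho. \tag{1}$$

**Ticks and slots.** A cycle is a fixed sequence of positions, called *ticks*. In each round the chain advances one tick with probability $q$ and otherwise stays put. Consecutive ticks are grouped into *slots*. Each slot has one of the labels *start, blank, data, zero, one*, with respective levels $0.1,0.3,0.5,0.7,0.9$.

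Every non-blank slot is followed by a blank slot. Non-data slots have the relay value of $J$ as their number of ticks, and both of their means equal the level.

**Frames.** Omitting blanks, a cycle consists of a start slot, the seed frame $0$, and relay frames $1,\dots,F$. On entering a frame, the chain independently draws

$$X\sim\mathrm{Bernoulli}(p)^{\otimes N},\qquad \alpha\sim\mathrm{Uniform}(\mathbb F_{2^N}).$$

Identify $\mathbb F_{2^N}$ linearly with $\{0,1\}^N$. The first $k$ bits of the product $\alpha X$ form the *check word* $U$. The following $n$ bits form the *key* of the next frame. Appendix B.2 verifies that $0\le k\le N-n$. The frame consists of $N$ data slots, followed by $N+k$ zero/one slots that spell out $(\alpha,U)$.

**Means in data slots.** At tick $j$ of seed data slot $i$, arm $a$ has mean

$$\tfrac12+\rho(-1)^j+(2a-1)\Delta X_i.$$

In a relay frame with key $b\in\{0,1\}^n$, divide the data slots into $n$ consecutive *blocks* of $\ell$ slots. If slot $i$ belongs to block $j$, arm $a$ has mean

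$$\tfrac12+\Delta X_i\mathbf 1\{a=b_j\}.$$

**States.** The state records the tick and, inside a frame, that frame's $X$, $\alpha$ and key, if it has one. Keep only the states reachable from the first tick. Every state leads back to that tick, so the chain is irreducible.

### 4.3 The Two-Unit Policy

> **Algorithm 2: Two-unit key tracking.**
> 1. Divide time into windows of $w$ rounds. After each window, read the label whose level is nearest to the average of its $2w$ rewards. If the last two readings agree, make that the current label. If they both read *start*, reset the steps below. Any other change of the current label is a *detection*. Count detections to locate the current slot.
> 2. On detecting a blank, choose an allocation and keep it until the next blank is detected. Before a seed data slot, put one unit on each arm. Before a relay data slot in block $j$, put both on the decoded key bit $b_j$. Otherwise put both on arm $0$.
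> 3. On detecting data slot $i$, record the next $D$ rounds, stopping early at another detection. In the seed frame, let $z_t$ be half the difference between the rewards of arms $1$ and $0$. In a relay frame, let $z_t$ be the average reward minus $1/2$. Set $Y_i=\sum_t z_t/(\sigma\sqrt D)$.
> 4. On detecting the last zero/one slot of a frame, decode $X$ from $(Y,\alpha,U)$ as in Lemma 4 and compute the next key.
>
> If the detections do not fit the layout or decoding fails, use arm $0$ until the next reset.

**Theorem 2 (Separation).** *For every $\sigma>0$, $q\in(0,1/2]$ and $\kappa\ge1$, the instance above has $P_{ss}=1-q$ for all $s$, has $\log|\mathcal S|\le C_\sigma\kappa q^{-4}\log(1/q)$, and satisfies*

$$g_2\le q^\kappa,\qquad g_1\ge c_\sigma\sqrt{q/\kappa}.$$

*Algorithm 2 attains the first bound. It assigns its units to different arms in a long-run expected fraction of at most $q^\kappa$ of the rounds.*

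The proof is in Appendix B. The two theorems immediately give the following.

**Corollary 1 (Price of sequential probing).** *Uniformly over $q\in(0,1/2]$ and $\kappa\ge1$,*

$$\sup\{g_1(M):M\text{ is }q\text{-sticky},\ g_2(M)\le q^\kappa\}=\Theta_\sigma\big(\sqrt{q/\kappa}\big).$$

Fixing $\kappa$ and letting $q\to0$ shows that a universal inequality $g_1\le C_\sigma(g_2+q)^a$ fails for every $a>1/2$. Fixing $q$ and letting $\kappa\to\infty$ gives an exponential separation: two-unit regret at most $\varepsilon$ guarantees single-unit regret $O(1/\sqrt{\log(1/\varepsilon)})$, and no better order.

## 5 Conclusion

Stickiness makes one sequential fingerprint close to a concurrent one. Over a long interaction, however, the small difference can be amplified and preserved. Improving two-unit regret from $q$ to $q^\kappa$ improves the worst-case single-unit guarantee only by a factor of order $\sqrt\kappa$.

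The construction has very large constants and many states, and its two-unit policy uses the model and exhaustive decoding. It makes no prediction about the small random instances tested in [1]. The largest possible gap with a bounded number of states, or with polynomially many in $1/q$, is not determined here.

## Appendix A. Proof of Theorem 1

Write $\mathbf P=(1-q)\mathbf I+q\mathbf Q$, where $\mathbf Q$ is stochastic and has the same stationary law. We may realize $s_t=x_{j_t}$, where $(x_j)$ is a stationary $\mathbf Q$-chain and $(j_t)$ is an independent counter with i.i.d. Bernoulli$(q)$ increments. Define

$$\Gamma_K=\mathbb E\min\Big\{\max_{0\le j<K}d^+(x_j),\ \max_{0\le j<K}d^-(x_j)\Big\},\qquad \lambda=\log\frac1q+\frac1{2\sigma^2}.$$

Note that $\Gamma_1=0$.

### A.1 Quick reversals force regret

**Lemma 1.** *For all $m,K\ge1$, $\Gamma_K\le2e^{\lambda K}g_m$.*

*Proof.* Fix a policy and a round $t>K$. Condition on the whole sequence $(x_j)$, on $j_{t-K}$, and on the history before round $t-K$. Among the $K$ states starting at index $j_{t-K}$, let the offsets $j^+$ and $j^-$ maximize $d^+$ and $d^-$. Let $G$ be the smaller of the two maxima, and suppose $G>0$.

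Choose two patterns for the next $K$ counter increments, with $j^+$ and $j^-$ ones respectively. They are distinct, and each has probability at least $q^K$. Let $P^+$ and $P^-$ be the resulting laws of the observations in rounds $t-K,\dots,t-1$. Each of the $mK$ observations contributes at most $1/(2m\sigma^2)$ to their KL divergence.

Let $a$ be the arm of a uniformly chosen unit in round $t$. The Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, gives

$$P^+(a=0)+P^-(a=1)\ge\tfrac12e^{-K/(2\sigma^2)}.$$

The conditional expected regret in round $t$ is therefore at least $\frac12e^{-\lambda K}G$. This also holds when $G=0$. Since $\mathbb EG=\Gamma_K$, averaging over $t$ proves the lemma. ∎

### A.2 Tracking without a logarithmic loss

Given the state path, the thresholded rewards in Algorithm 1 are independent Bernoulli variables. Let $\delta_t$ be the difference between their means for arms $1$ and $0$.

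**Lemma 2.** *Fix any sequence of Bernoulli means and any interval $I$ of at most $h^2$ rounds. From any internal state, Algorithm 1 has expected dynamic regret on $I$, measured in these means, at most*

$$32h+2h^2\min\Big\{\sum_{t\in I}\delta_t^+,\ \sum_{t\in I}\delta_t^-\Big\}.$$

*Proof.* First suppose that $\delta_t\ge0$ throughout $I$. For every round, draw in advance the starting coin, the random arm $A_t$, and that arm's thresholded reward $y_t$. The signs $\xi_t=(2A_t-1)(2y_t-1)$ are independent with means $\delta_t$. During a challenge, the score moves by $\xi_t$ if the incumbent is $0$ and by $-\xi_t$ if it is $1$.

*Incumbent 1.* Regret arises only during challenges. The score has drift $-\delta_t$ and never falls below $-1$. By optional stopping, a new challenge has expected regret at most $1$ and changes the incumbent with probability at most $1/(h+1)$.

At most $h$ challenges start in $I$ in expectation. A challenge inherited from before $I$ costs at most $h$ in expectation. The total cost is therefore at most $2h$. The expected number of spells with incumbent $0$ is at most $2$, counting one for the initial internal state.

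*Incumbent 0.* Condition on the beginning of a spell. Divide the rest of $I$ into consecutive pieces with $\sum\delta_t\in[4h,4h+1]$, except for a last piece with a smaller sum. In a complete piece, Chebyshev's inequality gives $\sum\xi_t\ge2h$ with probability at least $3/4$.

On that event, follow the partial sums within the piece until they first reach $2h$. For each level $0,\dots,h$, mark the round after their last visit to that level. From a marked round onward, the sum rises by $h$ before falling below its starting value. With probability at least $1-1/e$, the starting coin succeeds in some marked round. If the spell is still in progress then, a challenge starts or is already running, and it succeeds within the piece.

Each complete piece thus ends the spell with conditional probability greater than $1/3$. A piece costs at most $5h$, so a spell costs at most $15h$ in expectation. The total is at most $32h$.

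For general means, assume by symmetry that $\sum_I\delta_t^-$ is the smaller sum. Raise arm $1$'s mean to arm $0$'s wherever $\delta_t<0$. The two reward tables can be coupled to agree on $I$ except with probability at most $\sum_I\delta_t^-$. On agreement, the regrets differ by at most this sum. On disagreement, the regret is at most $h^2$. ∎

### A.3 Completing the proof

The map $\mu\mapsto\mathbb P(\mathcal N(\mu,\sigma^2)>1/2)$ has derivative between $c_\sigma$ and $C_\sigma$ on $[0,1]$. Thresholding therefore preserves the sign of every gap and changes its size by a factor bounded in terms of $\sigma$.

Fix $K\ge1$ and take $h=\lceil\sqrt{K/q}\rceil$. Divide the first $T$ rounds according to the value of $\lfloor j_t/K\rfloor$, and subdivide into intervals of at most $h^2$ rounds. The expected number of intervals is at most $1+qT/K+T/h^2$.

Apply Lemma 2 conditionally on the state path. Since the counter is independent of the stationary sequence $(x_j)$, the minima in that lemma have total expectation at most $C_\sigma T\Gamma_K$. Hence

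$$g_1\le C_\sigma\Big(\sqrt{q/K}+\frac Kq\,\Gamma_K\Big). \tag{2}$$

Taking $K=1$ proves the first claim.

Now suppose $g_m\le q^\kappa$, and take

$$K=\max\Big\{1,\Big\lfloor\frac{\kappa\log(1/q)}{4\lambda}\Big\rfloor\Big\}\ge c_\sigma\kappa.$$

If $K=1$, the second term in (2) vanishes. Otherwise Lemma 1 gives $\Gamma_K\le2e^{-3\lambda K}\le2q^{3K}$, and $Kq^{3K-1}\le\sqrt{q/K}$. In both cases (2) proves the second claim. ∎

## Appendix B. Proof of Theorem 2

We use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_N$ are i.i.d., nonnegative, and satisfy $\mathbb Ee^{\xi_i}\le2$, then

$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>y\Big)\le2e^{-cy^2/N}\qquad(0\le y\le N). \tag{3}$$

Let $B$ be the largest expected duration of a frame, plus the expected duration of the start slot and its blank. The parameter table gives $B\le C_\sigma n^2q^{-7}$. This also bounds the number of slots in a frame.

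We analyze one cycle, conditionally on everything before it. Throughout, $C_0$ is sufficiently large in terms of $\sigma$. The absolute constants in Lemmas 3–7 do not depend on $F$.

### B.1 Timing

Call a data slot *typical* if its duration $\tau$ satisfies $|\tau-L|\le\theta L/4$. By (1), a typical slot has

$$D+3w\le\tau\le(1+\theta)D, \tag{4}$$

and in all cases $L/2\le D\le L$.

Number the rounds of the cycle from $0$, and let $j_t$ be the number of advances made by round $t$. An odd round $t$ is *ambiguous* if $j_{t+1}=j_{t-1}+1$ and these two ticks lie in the same seed data slot. Let $W$ record $j_t$ at all other rounds.

The even rounds determine which rounds are ambiguous. At an ambiguous round, the two possible times of the advance have equal probability. Thus, **given $W$, the common shocks at ambiguous rounds are independent and uniform on $\{\pm\rho\}$**. Moreover, $W$ determines every slot boundary and is independent of the pulse patterns, hash multipliers and reward noise.

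Put $\beta=1/(300\cdot6400)$. Call $W$ *regular* if the following hold.

- **(T1)** Every slot lasts more than $4w$ rounds.
- **(T2)** Every seed data slot is typical and has at least $J/8$ ambiguous rounds.
- **(T3)** In each relay frame, at most $\beta n$ data slots are atypical, and their total duration is at most $\beta nL$.

**Lemma 3.** *$W$ is regular except with probability at most $CFBe^{-cn}$.*

*Proof.* A slot's duration is a sum of independent geometric variables $G$ of mean $1/q$. The variable $qG$ is stochastically dominated by $1+\mathrm{Exp}(1)$. In particular, $\mathbb Ee^{qG/4}\le2$.

For (T1), every slot has at least the relay number $J$ of ticks. Using $\sqrt q\log(1/q)\le2/e$,

$$\mathbb P(\tau\le4w)\le\mathbb P(\mathrm{Bin}(4w,q)\ge J)\le(4ewq/J)^J\le q^{J/2}\le e^{-n}.$$

For (T2), use the seed parameters. By (3), a slot is atypical with probability at most $2e^{-c\theta^2J}\le2e^{-cn}$. Starting at its first even round, inspect the next $\lfloor L/4\rfloor$ pairs of transitions. The number of pairs with exactly one advance is binomial, with mean $2q(1-q)\lfloor L/4\rfloor\ge J/5$. It is at least $J/8$ except with probability $e^{-cJ}$. If the slot is typical, all these pairs lie inside it, and each counted pair gives an ambiguous round.

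For (T3), use the relay parameters. Put $\Xi=(1+\tau/L)\mathbf 1\{\text{the slot is atypical}\}$ and $v=2/\beta$. Chebyshev's inequality bounds the probability of an atypical slot by $128^2/J$. For $J\ge4v$,

$$\mathbb Ee^{2v\tau/L}\le e^{2v}(1-2v/J)^{-J}\le e^{6v}.$$

Since $J\ge200C_0$, the Cauchy–Schwarz inequality gives

$$\mathbb Ee^{v\Xi}\le1+128e^{4v}/\sqrt J\le1+1/\ell.$$

The sum of $\Xi$ over the $n\ell$ data slots therefore exceeds $\beta n$ with probability at most $e^{-2n}e^n$.

A union bound over slots and frames finishes the proof. ∎

### B.2 Decoding and hiding a key

The next lemma is the standard secret-key argument of [12–16], adapted to tolerate a few corrupted observations. It applies to both types of frame.

Let $Y^*=\sqrt\gamma X+\zeta$, where $\zeta$ is a standard Gaussian vector independent of $(X,\alpha)$. Compare the law of $Y_1^*$ with $\mathcal N(0,1)$ and use $\mathrm{KL}\le\chi^2$. The mutual information satisfies

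$$I(X_1;Y_1^*)=\frac{p\gamma}2-\mathrm{KL}\big(P_{Y_1^*}\,\|\,\mathcal N(0,1)\big)\ge\frac{p\gamma}2-p^2(e^\gamma-1)\ge(1-\theta)\frac{p\gamma}2.$$

Consequently $NH(p)\ge(1-\theta)\mathcal I$, so $k\ge0$. Also $H(p)<0.05$ and $n\le N/1000$, so $k+n\le N$.

Let $\pi(x_i\mid y_i)$ be the posterior for this scalar channel, and put $A=NH(p)-(1-2\theta)\mathcal I$. Define $\mathcal L_r(y)$ to contain the strings $x$ for which some set $E$ of at most $r$ coordinates satisfies

$$\sum_{i\notin E}-\log\pi(x_i\mid y_i)\le A.$$

Take $r=0$ in the seed frame and $r=\beta n$ in a relay frame. The decoder returns the unique member of $\mathcal L_r(y)$ with check word $U$, if there is one.

Say that a key $b$ is *$\delta$-hidden* from a random variable $Z$ if the law of $(Z,b)$ is within total variation distance $\delta$ of $\nu\otimes\mathrm{Uniform}(\{0,1\}^n)$ for some law $\nu$.

**Lemma 4.**

*(a) There is an event determined by $(X,Y^*,\alpha)$, of probability at least $1-Ce^{-cn}$, on which the decoder returns $X$ for every $y$ that differs from $Y^*$ in at most $r$ coordinates.*

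*(b) Suppose $\alpha$ is independent of $(X,V)$, and the law of $V$ given $X=x$ has density $e^{\Lambda(x,\cdot)}$ with respect to a fixed probability law $Q$. If*

$$\mathbb P\big(\Lambda(X,V)>(1-8\theta)\mathcal I\big)\le\delta,$$

*then the next key is $(\delta+Ce^{-cn})$-hidden from $(V,\alpha,U)$.*

*Proof.* For $x\ne x'$, the product $\alpha(x-x')$ is uniform. Thus the first $j$ bits of $\alpha x$ and $\alpha x'$ agree with probability $2^{-j}$.

(a) The variables $-\log\pi(X_i\mid Y_i^*)$ are nonnegative and have exponential moment $2$. Their sum has mean at most $NH(p)-(1-\theta)\mathcal I$. By (1) and (3), $X\in\mathcal L_0(Y^*)$ except with probability $2e^{-cn}$.

For a fixed $E$, at most $e^A$ strings on the remaining coordinates satisfy the defining inequality. In a relay frame, the number of choices for $E$ and $x_E$ with $|E|\le2r$ is at most $(e\ell/\beta)^{2\beta n}\le e^n$. Hence $|\mathcal L_{2r}(Y^*)|\le e^{A+n}$ in either type of frame. Some member other than $X$ has check word $U$ with probability at most

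$$e^{A+n}2^{-k}\le e^{n-2\theta\mathcal I}\le e^{-n}.$$

For every permitted $y$, we have $\mathcal L_0(Y^*)\subseteq\mathcal L_r(y)\subseteq\mathcal L_{2r}(Y^*)$. This proves (a).

(b) Put $u=NH(p)-(1-7\theta)\mathcal I$. By (3), $-\log P_X(X)\ge NH(p)-\theta\mathcal I$ except with probability $2e^{-cn}$. Let $f(x,v)$ equal the joint density $P_X(x)e^{\Lambda(x,v)}$ where this is at most $e^{-u}$, and zero elsewhere. The discarded mass is at most $\delta+2e^{-cn}$.

Write $\bar f(v)=\sum_xf(x,v)$ and $j=k+n$. Let $f_\alpha(z,v)$ be the sum of $f(x,v)$ over those $x$ for which $\alpha x$ begins with $z\in\{0,1\}^j$. The collision probability above gives

$$\mathbb E_\alpha\sum_z\big(f_\alpha(z,v)-2^{-j}\bar f(v)\big)^2\le\sum_xf(x,v)^2\le e^{-u}\bar f(v).$$

Apply the Cauchy–Schwarz inequality and integrate over $Q$. The resulting $L^1$ distance is at most

$$\sqrt{2^je^{-u}}\le\sqrt{2\cdot2^ne^{-3\theta\mathcal I}}\le2e^{-n}.$$

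After restoring the discarded mass, the check word and the key are jointly within $\delta+Ce^{-cn}$ of being uniform and independent of $(V,\alpha)$. ∎

### B.3 Two units recover every key

**Lemma 5.** *Except with probability $CFBe^{-cn}$, Algorithm 2 puts both units on the same optimal arm throughout all relay frames of the cycle.*

*Proof.* The average noise in a window exceeds $0.05$ in absolute value with probability at most $2e^{-w/(800\sigma^2)}\le2e^{-n}$. The noise is independent of the timing. By Lemma 3 and a union bound, we may assume that $W$ is regular and that no window contained in the cycle has such an error.

Every mean is within $\rho+\Delta\le0.04$ of its slot's level. Thus every window contained in one slot is read correctly. By (T1), each slot contains at least three such windows, and at most one window straddles each boundary.

It follows that the policy resets during the start slot, whatever happened earlier. It then detects each subsequent slot exactly once, with the correct label, within that slot's first $3w$ rounds. In particular, it reads $(\alpha,U)$ correctly and changes its allocation only in blank slots.

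To handle the recorded noise, condition only on the state path and the history through the start slot. Number the recordings that begin afterwards in the cycle. Each recorded round is selected before its noise is seen, and the noise in $z_t$ is $\mathcal N(0,\sigma^2)$ under either formula. For the $i$th data slot of the cycle, take the first $D$ noise values of the $i$th recording, and supply any missing values by independent Gaussian variables. Their sums divided by $\sigma\sqrt D$ are independent standard Gaussians, independent of the state path. Use them as $\zeta$ to define $Y^*$ in every frame. We may assume that the event in Lemma 4(a) holds in all $F+1$ frames.

By (4), the recording of a typical slot lies entirely inside that slot. Hence $Y=Y^*$ in the seed frame, and the first key is correct. If a relay frame's key is correct, the policy plays optimally throughout that frame. By (T3), $Y$ then differs from $Y^*$ in at most $\beta n$ coordinates, so the next key is correct. Induction completes the proof. ∎

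### B.4 One unit misses the first key

Let $Z$ be the sum of a uniform element of $\{\pm\rho\}$ and independent $\mathcal N(0,\sigma^2)$ noise. Its negative log density $\psi$ satisfies

$$\psi(z)=\frac{z^2}{2\sigma^2}-\log\cosh\frac{\rho z}{\sigma^2}+\text{const},\qquad \psi''(z)=\frac1{\sigma^2}-\frac{\rho^2}{\sigma^4}\operatorname{sech}^2\frac{\rho z}{\sigma^2}.$$

Define

$$\eta=\min\Big\{1,\ \frac{\rho^2}{\sigma^2}\min_{0\le x\le1}\mathbb E\operatorname{sech}^2\frac{\rho(Z+x)}{\sigma^2}\Big\}>0. \tag{5}$$

By symmetry, $\mathbb E\psi'(Z)=0$. Taylor's formula therefore gives

$$0\le\mathbb E[\psi(Z+\Delta)-\psi(Z)]\le(1-\eta)\frac{\Delta^2}{2\sigma^2}, \tag{6}$$

where the left inequality holds because the expectation is a KL divergence. For Gaussian noise alone, the corresponding expectation is $\Delta^2/(2\sigma^2)$. In both cases the increment has second moment at most $C_\sigma\Delta^2$, since $|\psi'(z)|\le(|z|+\rho)/\sigma^2$.

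For the rest of this subsection and the next, fix a single-unit policy. Condition on its random seed and on a regular $W$. Its actions are now functions of its past rewards.

**Lemma 6.** *The first key is $\delta_0$-hidden from the rewards through the seed frame, where $\delta_0=C_\sigma/n+Ce^{-cn}$.*

*Proof.* Let $V$ consist of the rewards through the last seed data slot, and let $Q$ be their law when $X=0$. In data slot $i$, a reward equals a quantity determined by $W$, plus $(2a_t-1)\Delta X_i+Z_t$. The variables $Z_t$ are independent. They have the mixture law above at ambiguous rounds and the Gaussian law otherwise. Let $\psi_t$ be their negative log densities.

These laws are symmetric, and $a_t$ is chosen before $Z_t$ is seen. Hence the variables $Z_t'=(2a_t-1)Z_t$ have the same product law and are independent of $X$. The log likelihood ratio is

$$\Lambda=\sum_{i=1}^NX_i\sum_{t\in\text{slot }i}\big[\psi_t(Z_t'+\Delta)-\psi_t(Z_t')\big].$$

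Its $N$ summands are independent, each with variance at most $C_\sigma$. By (T2), (4) and (6),

$$\mathbb E\Lambda\le\mathcal I\Big(1+\theta-\frac{\eta J}{8D}\Big)\le\mathcal I\Big(1+\theta-\frac{\eta q}8\Big)\le(1-11\theta)\mathcal I.$$

The seed parameters satisfy $(\theta\mathcal I)^2\ge Nn$. Chebyshev's inequality gives

$$\mathbb P\big(\Lambda>(1-8\theta)\mathcal I\big)\le C_\sigma/n.$$

The multiplier $\alpha$ has not yet affected any reward, so Lemma 4(b) applies. The remaining rewards of the frame depend only on $(\alpha,U)$ and fresh noise, and they cannot increase the total variation distance. ∎

### B.5 A missed key hides the next one

**Lemma 7.** *Suppose a relay frame is started with a uniform key independent of the earlier rewards, which may have any law. There is $\delta=Ce^{-cn}$ such that:*

1. *the regret in the frame is at least $\Delta DNp/3$ with probability at least $1-\delta$;*
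2. *the next key is $\delta$-hidden from all rewards through the end of the frame.*

*Proof.* Condition on the earlier rewards. Call a block *good* if all its data slots are typical.

*Step 1: the pulses do not reveal their arm in time.* Fix a good block $j$. Condition on the rewards, key bits and pulses before it. Fix a round $t$ in one of its data slots $i$.

For $a\in\{0,1\}$, let $P_a$ be the law of the block's rewards before round $t$, given $b_j=a$ and $X_i=1$. Let $Q_0$ be their law with no pulses. For a pulse pattern $x$ in this block, the likelihood ratio with respect to $Q_0$ is

$$\mathcal R_x=\prod_u\exp\Big(\frac{v_uz_u}{\sigma^2}-\frac{v_u^2}{2\sigma^2}\Big).$$

Here $z_u$ is the reward minus the slot's level. In data slot $i'$ we have $v_u=\Delta x_{i'}\mathbf 1\{a_u=a\}$, and in blank slots $v_u=0$.

For two patterns $x,x'$, the product $\mathcal R_x\mathcal R_{x'}$ is the likelihood ratio for the predictable shifts $v_u+v_u'$, multiplied by $\exp(\sum_uv_uv_u'/\sigma^2)$. By (4), this last factor is at most $e^{\gamma'\langle x,x'\rangle}$, where $\gamma'=(1+\theta)\gamma$. Average over two independent patterns with $x_i=x_i'=1$. Since $\ell p^2=1$,

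$$1+\chi^2(P_a\|Q_0)\le e^{\gamma'}\big(1+p^2(e^{\gamma'}-1)\big)^{\ell-1}\le e^{\gamma'+e^{\gamma'}-1}<1.021.$$

Thus $\mathrm{TV}(P_a,Q_0)\le\frac12\sqrt{0.021}<0.08$, and

$$\mathbb P(a_t=b_j\mid X_i=1)=\tfrac12\sum_aP_a(a_t=a)\le0.58. \tag{7}$$

*Step 2: many pulses are missed.* Among the rounds of block $j$ that carry a pulse, let $DG_j$ count those in which the policy plays $b_j$. Let $DM_j$ count the others. For a good block, $G_j$ and $M_j$ lie in $[0,2\ell]$. By (4) and (7), their conditional means given the preceding blocks are at most $0.6\ell p$ and at least $0.42\ell p$, respectively.

At least $(1-\beta)n$ blocks are good. The Azuma–Hoeffding inequality shows that, except with probability $2e^{-cn}$,

$$\sum_{j\text{ good}}G_j\le0.65Np,\qquad \sum_{j\text{ good}}M_j\ge Np/3.$$

Each round with a missed pulse costs $\Delta$. This proves the first assertion.

*Step 3: the missed pulses hide the next key.* By (T3), the data slots of all remaining blocks have total duration at most

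$$\beta n\ell(1+\theta)D+\beta nL\le3\beta ND=0.01NpD.$$

Hence $\sum_jG_j\le0.66Np$ on the event of Step 2.

Let $V$ consist of the current key and the frame's rewards through its last data slot. Let $Q$ be their law when $X=0$. Write $v_t$ for the pulse in the mean of the arm actually played, and $\epsilon_t$ for the reward noise. The log likelihood ratio is

$$\Lambda=\frac\gamma2\sum_jG_j+\sum_t\frac{v_t\epsilon_t}{\sigma^2}.$$

The first term is at most $0.66\mathcal I$ on the event above. Given $(X,b)$, the second is a martingale with conditionally Gaussian increments and total conditional variance at most $2\gamma N$. It exceeds $0.05\mathcal I$ with probability at most

$$\exp\big(-(0.05\mathcal I)^2/(4\gamma N)\big)\le e^{-cn}.$$

Therefore $\Lambda\le0.75\mathcal I=(1-8\theta)\mathcal I$ except with probability $Ce^{-cn}$. Apply Lemma 4(b). As in Lemma 6, the remaining rewards depend only on $(\alpha,U)$ and fresh noise. ∎

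### B.6 Completing the proof

Choose an absolute $c_*\in(0,1]$ such that Lemmas 3–7 hold with $c=c_*$. Recall that $F=\lceil e^{c_*n/2}\rceil$. Since $n\ge C_0\log(1/q)$ and $B\le C_\sigma n^2q^{-7}$, a sufficiently large $C_0(\sigma)$ ensures $B\le e^{c_*n/4}$.

From now on, frame parameters take their relay values. A relay frame has at most $6N$ slots. The cycle durations $\mathcal T$ are i.i.d. sums of geometric variables, and

$$F\le\mathbb E\mathcal T\le B+6FNL\le7FNL,\qquad \mathbb E\mathcal T^2\le2(\mathbb E\mathcal T)^2.$$

The expected number of cycles begun by time $T$ is $T/\mathbb E\mathcal T+o(T)$. The initial and final fragments have bounded expected length. A uniform bound on a cycle's conditional expected regret, divided by $\mathbb E\mathcal T$, therefore bounds the long-run regret in the same direction.

**Two units.** The rounds before the first relay frame cost at most $B$ in expectation. The relay frames cost nothing outside the failure event of Lemma 5. By the Cauchy–Schwarz inequality,

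$$g_2\le\frac BF+C\sqrt{FBe^{-c_*n}}\le e^{-c_*n/10}\le q^\kappa$$

for large $C_0$. The same calculation bounds the fraction of rounds in which the units use different arms.

**One unit.** Fix the policy's seed and a regular $W$. Each relay frame maps the pair consisting of the earlier rewards and the current key to the corresponding pair at its end. It does so through a Markov kernel, which cannot increase total variation distance. Lemmas 6 and 7 thus show by induction that the key of frame $f$ is $(\delta_0+(f-1)\delta)$-hidden from the earlier rewards.

By the same comparison, each relay frame has regret at least $\Delta DNp/3$ with probability at least $1-\delta_0-F\delta$. For large $C_0$, this probability and the probability that $W$ is regular are both at least $1/2$. Consequently

$$g_1\ge\frac{F\Delta DNp/12}{7FNL}\ge c\Delta\ge c\,\sigma\sqrt{q/J}\ge c_\sigma\sqrt{q/\kappa},$$

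where the last step uses $J\le C_\sigma\kappa$.

**Number of states.** A cycle has at most $(F+1)B$ ticks. Besides its tick, a state stores at most $n+2\max(N_{\rm seed},N_{\rm relay})\le C_\sigma nq^{-4}$ bits. Hence $\log|\mathcal S|\le C_\sigma\kappa q^{-4}\log(1/q)$. ∎
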